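# EXACT RATE–DISTORTION LIMITS OF LARGE ADAPTIVE NETWORKS WITH DRIFTING NON-CONVEX GAUSSIAN RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a network can follow a moving minimizer when each agent broadcasts $r$ bits per entry per iteration. The local risks are independent, regularized, isotropic Gaussian polynomials of any fixed degree. They are private, non-convex and observed in noise, and all their random coefficients drift. Only their average is strongly convex, on a ball. Letting first the dimension and then the number of agents grow, we determine exactly the least mean-square deviation that *any* strategy can achieve at a prescribed iteration, for every rate, drift speed and noise level. The lower bound holds on every directed graph. On the complete graph it is attained by an explicit adapt-compress-combine recursion. For slow drift on the complete graph, we also find the leading term of the least steady-state loss relative to a centralized estimator.

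***Index Terms***— Adaptive networks, tracking, rate–distortion theory, non-convex risks, differential quantization.

## 1. INTRODUCTION AND RELATED WORK

Adaptive networks are meant to learn from streaming data while their environment changes [2]. Carpentiero, Matta and Sayed [1] showed that they can do so with compressed messages, even if only the aggregate risk is convex. Their bound for the ACTC strategy splits the mean-square deviation (MSD) into an inference error and a compression loss. Error feedback was later shown to remove this loss, to first order in the step-size, for stationary risks [3]. The tracking behavior of a related scheme is analyzed in [4].

These results concern particular algorithms, and leave open how much of the loss is unavoidable. The difficulty is that an agent cannot tell which part of its risk matters until it has heard from the others. By then the risks have changed, and so has the minimizer.

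Existing converse results do not cover this situation. The bounds in [5] concern a class of quantized gradient methods on a fixed function, and the round bounds in [9] restrict the operations of the machines. Bounds for arbitrary protocols [6–8] treat fixed functions and determine orders of magnitude. Sequential rate–distortion theory [10–13] gives sharp answers for moving targets, but in linear models whose coefficients are known to everybody.

Our contributions are the following, for the random risks of Sec. 2 and in the large-system limit.

- Theorem 1 gives the optimal MSD at any prescribed iteration, over all strategies, through a scalar recursion. The target depends nonlinearly on private, noisy and drifting risks. To our knowledge, no exact limit was known for such a problem.
- Theorem 2 treats the time-averaged MSD. It is sharp to leading order for slow drift. We do not determine the optimal time average for fast drift.

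Attainability is proved for the complete graph, and computation is not charged.

Several ingredients come from other areas. The ensemble and the leave-one-out method originate in spin-glass theory [14, 15]. The scalar recursion resembles the state evolution of message passing with lossy compression [16]. Orthogonalization was used in [17] to prove optimality among first-order methods, and compressed gradient differences appear in [18]. The entropy-power recursion is classical [10, 11], and transport inequalities were used for converses in [19]. The new step is Lemma 2, which shows that the posterior mean of the minimizer responds to *arbitrary* messages only through what they reveal about one gradient per agent.

**Notation**. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or array. For matrices we use $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. We write $\operatorname{av}_k=N^{-1}\sum_{k=1}^N$, and $\operatorname{Var}$ for the trace of a covariance. The symbol $\operatorname{Lim}$ means $M\to\infty$ followed by $N\to\infty$; the inner limit may be read as either the upper or the lower limit.

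## 2. MODEL AND ASSUMPTIONS

Fix $\bar p\ge2$ and $c_1,\dots,c_{\bar p}\ge0$ with $c_1c_{\bar p}>0$. A *standard array* $X$ consists of tensors $X^{(p)}\in(\mathbb R^M)^{\otimes p}$, $1\le p\le\bar p$, with independent $\mathcal N(0,1/M)$ entries. Let

$$f_X(w)=\sum_p c_p\langle X^{(p)},w^{\otimes p}\rangle,\qquad \xi(y)=\sum_p c_p^2\,y^p. \tag{1}$$

**Assumption 1** (Drifting Risks)**.** *Fix $z>0$ and $\rho\in(0,1)$. The risk of agent $k$ at time $i\in\mathbb Z$ is*

$$J_{k,i}(w)=f_{X_{k,i}}(w)+\frac{z\|w\|^2}{2\sqrt N},\qquad X_{k,i}=\rho X_{k,i-1}+\sqrt{1-\rho^2}\,W_{k,i}, \tag{2}$$

*where the $W_{k,i}$ are independent standard arrays and the processes are stationary.* □

In a large system, every local risk is non-convex with high probability. The average risk is proportional to $f_{\bar X_i}(w)+z\|w\|^2/2$, where $\bar X_i=N^{-1/2}\sum_kX_{k,i}$ is again standard. Thus (2) is the scaling in which private curvature survives averaging.

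**Assumption 2** (Network-Level Convexity)**.** *There are $R,\nu>0$ such that a standard array $X$ has the following properties with probability tending to one as $M\to\infty$. On the ball $\mathbb B$ of radius $R$ we have $\nabla^2f_X+zI\ge\nu I$, and the minimizer $\Psi(X)$ of $f_X(w)+z\|w\|^2/2$ over $\mathbb B$ has norm at most $R/2$.* □

This holds for every $\xi$ once $z$ is large enough. For quadratic risks it holds whenever $z>2\sqrt{\xi''}$. The target is $w_i^\star=\Psi(\bar X_i)$.

**Assumption 3** (Streaming Data)**.** *At each time $i\in\mathbb Z$, agent $k$ observes a sample risk with coefficients $X_{k,i}+\sigma V_{k,i}$, where $\sigma\ge0$ and the $V_{k,i}$ are further independent standard arrays.* □

The conditional mean of $X_{k,i}$ given the agent's data is the Kalman estimate

$$\widehat X_{k,i}=(1-\mu)\rho\widehat X_{k,i-1}+\mu(X_{k,i}+\sigma V_{k,i}). \tag{3}$$

Its entries have variance $s/M$, where $1-s=\mu\sigma^2$ and $\mu=(1-\rho^2s)/(1-\rho^2s+\sigma^2)$.

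**Assumption 4** (Rate Constraint)**.** *Fix $r>0$. At each iteration $i\ge1$, the agents simultaneously broadcast messages with at most $2^{rM}$ possible values each, and then form estimates $w_{k,i}$. Messages and estimates are arbitrary functions of the agent's own data so far, all messages already sent, and shared or private randomness.* □

A strategy on any directed graph is a special case, in which some messages are ignored.

We conclude with the constants that enter the results. For $y\in[0,R^2]$, let

$$\gamma(y)=\frac{2}{z+\sqrt{z^2-4\xi''(y)}}. \tag{4}$$

We show in Sec. 6 that the radicand is positive and that $y=\gamma(y)^2\xi'(y)$ has a solution in $[0,R^2]$. Call the smallest solution $a$, and set

$$g=\gamma(a),\quad \chi=g^2\xi''(a)\in(0,1),\quad \theta=1-4^{-r},\quad \lambda=1-\theta(1-\chi). \tag{5}$$

For $\tau\in[0,1]$, let $a(\tau)$ be the smallest nonnegative solution of $y=g^2\tau\xi'(y)$. Implicit differentiation shows that $a(\tau)$ is smooth, increasing and convex, with $a(0)=0$, $a(1)=a$ and $a'(1)=a/(1-\chi)$.

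## 3. AN OPTIMAL STRATEGY

By the covering theorem of Rogers [20], for $M\ge9$ a ball of radius $u>1$ can be covered by $O(M^{5/2}u^M)$ unit balls. Covering the balls of radii $j/M$, $j\le M^2$, gives a quantizer $Q$ with at most $2^{rM}$ values such that

$$\|y-Q(y)\|\le(2^{-r}+o(1))(\|y\|+1/M)\qquad\text{for }\|y\|\le M. \tag{6}$$

We set $Q(y)=0$ for larger $y$. Let $Q_{k,i}(y)=U_{k,i}^\top Q(U_{k,i}y)$, where the $U_{k,i}$ are shared, independent Haar orthogonal matrices.

Suppose the estimate is wanted at iteration $n$. Starting from $q_{k,0}=w_0=0$, the agents run, for $i=1,\dots,n$:

$$\begin{cases}\psi_{k,i}=\rho^{\,n-i}\,\nabla f_{\widehat X_{k,i}}(w_{i-1})&\text{[Adapt]}\\[2pt] q_{k,i}=q_{k,i-1}+P_{i-1}\,Q_{k,i}(\psi_{k,i}-q_{k,i-1})&\text{[Compress]}\\[2pt] w_i=\operatorname{proj}_{\mathbb B}\Big(-\dfrac{g}{\sqrt N}\displaystyle\sum_{\ell}q_{\ell,i}\Big)&\text{[Combine]}\end{cases} \tag{7}$$

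Here $P_{i-1}$ projects onto the orthogonal complement of all earlier states $q_{\ell,j}$, $j<i$. The factor $\rho^{n-i}$ turns the filtered risk into a forecast for time $n$.

## 4. OPTIMAL LEARNING DYNAMICS

Let $\mathsf{MSD}_i^\star$ be the infimum of $\min_k\mathbb E\|w_{k,i}-w_i^\star\|^2$ over all strategies. Define

$$F_\tau(y)=(1-\theta)y+\theta g^2\tau\,\xi'(y),\qquad K_0=0,\quad K_i(\tau)=F_\tau\big(K_{i-1}(\rho^2\tau)\big). \tag{8}$$

**Theorem 1** (Optimal Deviation)**.** *Under Assumptions 1–4, for every $i\ge1$,*

$$\operatorname{Lim}\mathsf{MSD}_i^\star=\underbrace{a-a(s)}_{\text{inference error}}+\underbrace{a(s)-K_i(s)}_{\text{communication loss}}. \tag{9}$$

*Strategy* (7) *with $n=i$ attains this value at all agents. The inference error is the limiting optimal MSD of a processor that sees all data. The numbers $K_i(s)$ increase to a limit $K(s)$, with $K(s)-K_i(s)\le a(\lambda\rho^2)^i$, and*

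$$\operatorname{Lim}\ \inf_{i\ge1}\mathsf{MSD}_i^\star=a-K(s). \tag{10}$$

In (10) the infimum is taken before the limit, so the lower bound covers strategies that have been running arbitrarily long. Next, let $\mathsf{MSD}_{\rm ss}^\star$ be the infimum over strategies of the time average $\limsup_n n^{-1}\sum_{i\le n}\operatorname{av}_k\mathbb E\|w_{k,i}-w_i^\star\|^2$.

**Theorem 2** (Steady State under Slow Drift)**.** *Under Assumptions 1–4, fix $\xi,z,\sigma$ and put $\Omega=1/(4^r-1)$. The upper and lower large-system limits of $\mathsf{MSD}_{\rm ss}^\star$ both have the form*

$$a-a(s)+(1+o(1))\,\delta\,\frac{\chi+\Omega}{1-\chi},\qquad \delta=\frac{(1-\rho^2)\,a}{1-\chi}, \tag{11}$$

*where $o(1)$ vanishes as $(1-\rho)/\theta\to0$.*

— *Structure of the Loss*. To leading order, $\delta$ is the mean-square displacement of the minimizer per iteration. The term $\Omega$ is due to quantization. The term $\chi$ persists at arbitrarily high fixed rates, because each agent must speak before it hears the others. Both are amplified by $1/(1-\chi)$, which measures the cost of private curvature.

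— *Comparison with ACTC*. The gain $\mu$ in (3) plays the role of a step-size. For $\sigma>0$ and in the regime of Theorem 2, $1-\rho^2\sim\mu^2\sigma^2$. The ratio of the loss to the inference error is then asymptotic to $\mu(\chi+\Omega)/(1-\chi)$. The loss is therefore negligible exactly when $r/\mu\to\infty$. In the bound of [1], stated for stationary risks, the corresponding ratio does not decrease with $\mu$.

## 5. ILLUSTRATIVE EXAMPLE

Take quadratic risks with $\xi'(y)=1+y$ and $z>2$. Then $\chi=g^2$, $a=\chi/(1-\chi)$, and the global condition number tends to $\kappa=(z+2)/(z-2)$. Matching powers of $\tau$ in (8) gives

$$K(s)=\sum_{n\ge1}(\chi s)^n\prod_{m=1}^n\frac{\theta\rho^{2m-2}}{1-(1-\theta)\rho^{2m}}. \tag{12}$$

Let $\sigma=0$, so that a centralized processor makes no error. Let $\kappa\to\infty$ while holding fixed

$$\Lambda=\frac{1-\rho^2}{\theta(1-\chi)^2}\sim\frac{(1-\rho^2)\,\kappa}{16\,\theta}.$$

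For $n\sim x/(1-\chi)$, the $m$-th factor in (12) has reciprocal $1+(m+O(1))\Lambda(1-\chi)^2(1+o(1))$. The product lies in $[0,1]$ and tends to $e^{-\Lambda x^2/2}$. By dominated convergence,

$$\frac{a-K(1)}{a}\longrightarrow1-\int_0^\infty e^{-x-\Lambda x^2/2}\,dx. \tag{13}$$

This relative MSD is about $0.08$, $0.34$ and $0.69$ for $\Lambda=0.1$, $1$ and $10$. At low rates, a given accuracy thus requires a rate proportional to the drift times $\kappa$. If $(1-\rho^2)\kappa$ is large, no fixed rate does much better than the estimate zero.

## 6. PROOFS

### 6.1. A finite-horizon problem

Fix $T$ and $0=s_0\le s_1\le\dots\le s_{T+1}=1$. Agent $k$ has independent standard arrays $\eta_{k,1},\dots,\eta_{k,T+1}$, and knows the first $t$ of them in round $t\le T$. Put

$$X_k^t=\sum_{j\le t}\sqrt{s_j-s_{j-1}}\;\eta_{k,j},\quad X_k=X_k^{T+1},\quad \bar X=N^{-1/2}\sum_kX_k,\quad w^\star=\Psi(\bar X).$$

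**Proposition 1.** *Let $b_0=0$ and $b_t=F_{s_t}(b_{t-1})$. The optimal MSD after $T$ rounds tends to $a-b_T$. It is attained by* (7) *with $\psi_{k,t}=\nabla f_{X_k^t}(w_{t-1})$.*

On the set of arrays described in Assumption 2, strong convexity makes $\Psi$ Lipschitz with a dimension-free constant. Hence $\|w^\star\|^2$ concentrates [23]. Until Sec. 6.6, we work along a subsequence of dimensions on which it converges in probability. There, $a$ denotes its limit and $g=\gamma(a)$.

For lower bounds we may fix all the randomness of the strategy. To cover (7) as well, we allow the recorded message $m_{k,t}$ to be a function of the transmitted index, the earlier messages, and a fresh independent coin. For (7), we record $m_{k,t}=q_{k,t}-q_{k,t-1}$ and count $U_{k,t}$ among the private variables of agent $k$. Let $\Pi_t$ collect the recorded messages up to round $t$.

Given $\Pi_{t-1}$ and any subset of the round-$t$ messages, the agents' private variables are independent. This follows by induction, because each message depends only on the past record and on one agent's variables. Given $\Pi_{t-1}$, the message $m_{k,t}$ carries at most $rM$ bits about any variable constructed without its coin.

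Constants $C$ may depend on $T$ and the model parameters, but not on $M$, $N$ or the strategy. We write $A_k\approx B_k$ if $\operatorname{Lim}\operatorname{av}_k\mathbb E\|A_k-B_k\|^2=0$ uniformly over strategies, and $A\lesssim B$ if $(A-B)_+\approx0$. When fourth moments are bounded, it suffices to check first moments.

### 6.2. Preliminary estimates

*Norms.* Let $|X|_*$ be the largest operator norm of the first three derivatives of $f_X$ on $\mathbb B$, and let $L=\sup_{\|\alpha\|=1}|\sum_k\alpha_kX_k|_*$. For $M\ge N$, a union bound over nets gives $\mathbb P(L>C+y)\le e^{-My^2/C}$. For every matrix $H$ and $w\in\mathbb B$,

$$\sum_k\|H\nabla f_{X_k}(w)\|^2\le L^2\|H\|_F^2. \tag{14}$$

By Jensen's inequality, the same holds for the posterior means $A_k^t=\mathbb E[X_k|\Pi_t]$, with $\mathbb E[L|\Pi_t]$ in place of $L$. These bounds control the moments of all gradients below. Since $M\to\infty$ first, we may discard events of vanishing probability. In particular, we treat $L$ and $\mathbb E[L|\Pi_t]$ as bounded and Assumption 2 as satisfied.

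*Perturbation.* Let $G(X,w)=(zI+\nabla^2f_X(w))^{-1}$ when the matrix being inverted is at least $\nu I/2$, and zero otherwise. Put $G=G(\bar X,w^\star)$. If $|H|_*\le C$ and $N$ is large, Taylor expansion of the stationarity equation gives

$$\Psi(\bar X+H/\sqrt N)=w^\star-N^{-1/2}G\nabla f_H(w^\star)+O(1/N). \tag{15}$$

Let $w^{-k}$ and $G^{-k}$ be the minimizer and the inverse Hessian for $H=-X_k$. They depend only on the other agents, and differ from $w^\star$ and $G$ by $O(N^{-1/2})$.

For fixed $w$, the compression of $\nabla^2f_X(w)$ to $w^\perp$ is a Gaussian orthogonal matrix ensemble with off-diagonal variance $\xi''(\|w\|^2)/M$. The semicircle law [24] and Assumption 2 give $z\ge\nu+2\sqrt{\xi''(R^2)}$. With interlacing and rotation invariance, they also give, uniformly on $\mathbb B$,

$$\Gamma(w)\triangleq\mathbb E\,G(X,w)=\big(\gamma(\|w\|^2)+o(1)\big)I+(\text{a bounded rank-one matrix}). \tag{16}$$

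*Features.* Let $\phi(w)=(\sqrt p\,c_pw^{\otimes(p-1)})_p$, so that $\langle\phi(w),\phi(w')\rangle=\xi'(\langle w,w'\rangle)$. For a tuple $u=(u_p)_p$ of symmetric tensors of orders $p-1$, define $[X]u=\sum_p\sqrt p\operatorname{Sym}(X^{(p)})u_p\in\mathbb R^M$. Then $[X]\phi(w)=\nabla f_X(w)$ and $\|[X]\|_F\le C\|X\|$. For standard $X$ and fixed $u,v$,

$$\mathbb E\langle v,[X]u\rangle^2=\frac1M\Big(\|v\|^2\|u\|^2+\sum_{p\ge2}(p-1)\|u_p(v,\cdot)\|^2\Big). \tag{17}$$

For fixed $w,w'$, Bernstein's inequality shows that $\operatorname{av}_k\langle\nabla f_{X_k^t}(w),\nabla f_{X_k^t}(w')\rangle$ is within $\epsilon+O(1/M)$ of $s_t\xi'(\langle w,w'\rangle)$, except with probability $2e^{-NM\epsilon^2/C}$. An $\epsilon$-net of $\mathbb B$ has at most $(3R/\epsilon)^M$ points. For large $N$ the estimate is therefore uniform in $w,w'$, with error $C\epsilon$. Integrating over $w,w'$ gives

$$\operatorname{av}_k\|[X_k^t]u\|^2\approx s_t\|u\|^2 \tag{18}$$

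for every random $u$ that is an average of values of $\phi$ on $\mathbb B$, or a difference of two such averages.

*Information.* The chain rule gives $I(X_k;\Pi_t)\le CM$, and likewise for $X_k^t$. The Shannon–Stam inequality [22] states that $h(N^{-1/2}\sum_kZ_k)\ge\operatorname{av}_kh(Z_k)$ for independent vectors. Applying it conditionally on $\Pi_t$, we get

$$I(\bar X;\Pi_t)\le\operatorname{av}_kI(X_k;\Pi_t)\le CM. \tag{19}$$

Talagrand's inequality [21] states that the squared Wasserstein distance from $\mathcal N(0,\tau I/M)$ is at most $2\tau/M$ times the relative entropy. We use it conditionally, in the following form.

**(D)** *If $X\sim\mathcal N(0,\tau I/M)$, $\tau\le1$, and $I(X;U)\le CM$, then one can construct from $X$, $U$ and a fresh coin a copy $X'$ of $X$ that is independent of $U$ and satisfies $\mathbb E\|X-X'\|^2\le2C$.*

In particular, $\mathbb E\|A_k^t\|^2\le C$.

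### 6.3. Response of the posterior mean

Let $x_t=\mathbb E[w^\star|\Pi_t]$ and $u_t=\mathbb E[\phi(w^\star)|\Pi_t]$. By symmetry, $x_0\approx0$.

**Lemma 1.** (i) *The operator norms of $\operatorname{Cov}(w^\star|\Pi_t)$ and $\operatorname{Cov}(\phi(w^\star)|\Pi_t)$ are $\approx0$. Consequently,*

$$u_t\approx\phi(x_t),\qquad\langle x_{t-1},x_t-x_{t-1}\rangle\approx0,\qquad\langle u_{t-1},u_t-u_{t-1}\rangle\approx0. \tag{20}$$

(ii) *Let the array $D_k$ be a function of $\Pi_{t-1}$ and the private variables of agent $k$, with $\mathbb E\|D_k\|^2+\mathbb E|D_k|_*^4\le C$. Let $u^S$ be the conditional mean of $\phi(w^\star)$ given $\Pi_{t-1}$ and the round-$t$ messages of a set $S$ of agents, which may depend on $k$. Then $[D_k](u^S-u_{t-1})\approx0$.*

*Proof.* (i) Let $\varphi(w)$ be the inner product of a unit vector with $w$ or with $\phi(w)$. Let $(X_k')$ be a conditionally independent copy of $(X_k)$ given $\Pi_t$. By (15), replacing $X_k$ with $X_k'$ changes $\varphi(w^\star)$ by

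$$-N^{-1/2}\langle G\nabla\varphi(w^\star),\nabla f_{X_k'-X_k}(w^\star)\rangle+O(1/N).$$

By (14), the squares of these changes sum to at most $C/N$, outside an event of vanishing probability that does not depend on $\varphi$. The Efron–Stein inequality [23], applied to the product posterior, gives the covariance bounds.

The last two relations in (20) follow at once. Moreover, two conditionally independent copies $w,w'$ of $w^\star$ satisfy $\langle w,w'\rangle\approx\langle w,x_t\rangle\approx\|x_t\|^2$. Expanding $\|u_t-\phi(x_t)\|^2$ in terms of $\xi'$ gives the first relation.

(ii) The conditional mean of $\phi(w^{-k})$ is unaffected by $m_{k,t}$, so $u^S\approx u^{S\setminus k}$. Hence $\mathbb E\|[D_k](u^S-u^{S\setminus k})\|\to0$ by the Cauchy–Schwarz inequality. Given $\Pi_{t-1}$, the vector $u^{S\setminus k}$ is independent of $D_k$. Therefore

$$\mathbb E\big[\|[D_k](u^{S\setminus k}-u_{t-1})\|^2\,\big|\,\Pi_{t-1},D_k\big]\le C\|D_k\|^2\,\|\operatorname{Cov}(\phi(w^\star)|\Pi_{t-1})\|_{\rm op}.$$

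Taking square roots and using (i) shows that this term also has vanishing first moment. Finally, $\|[D_k](u^S-u_{t-1})\|\le2|D_k|_*$ bounds the fourth moment. ∎

Define

$$Y_{k,t}=g[X_k^t]u_{t-1},\quad Y_{k,t}^-=g[A_k^{t-1}]u_{t-1},\quad Y_{k,t}^+=g[A_k^t]u_{t-1},\quad\Delta_{k,t}=Y_{k,t}^+-Y_{k,t}^-.$$

Thus $Y_{k,t}^-$ and $Y_{k,t}^+$ are the conditional means of $Y_{k,t}$ before and after round $t$. Given $\Pi_{t-1}$, the $\Delta_{k,t}$ are centered and independent. By (18) and (20),

$$Y_{k,t}\approx g\nabla f_{X_k^t}(x_{t-1}),\qquad\operatorname{av}_k\|Y_{k,t}\|^2\approx v_t\triangleq g^2s_t\|u_{t-1}\|^2\approx g^2s_t\xi'(\|x_{t-1}\|^2). \tag{21}$$

**Lemma 2** (Linear Response)**.** *For every strategy, $x_t-x_{t-1}\approx-N^{-1/2}\sum_k\Delta_{k,t}$.*

*Proof.* Let $\mathcal F_k$ consist of $\Pi_{t-1}$ and $m_{1,t},\dots,m_{k,t}$. Put $d_k=\mathbb E[w^\star|\mathcal F_k]-\mathbb E[w^\star|\mathcal F_{k-1}]$ and $D_k=A_k^t-A_k^{t-1}$. Both $d_k$ and $\Delta_{k,t}$ are martingale differences in $k$, so it suffices to prove $\sqrt N d_k\approx-\Delta_{k,t}$.

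By (15), $w^\star=w^{-k}-N^{-1/2}G^{-k}\nabla f_{X_k}(w^{-k})+O(1/N)$. The pair $(w^{-k},G^{-k})$ has the same law under $\mathcal F_{k-1}$ and $\mathcal F_k$, and is conditionally independent of $X_k$ under both. Hence

$$\sqrt Nd_k\approx-\mathbb E[G^{-k}\nabla f_{D_k}(w^{-k})|\mathcal F_k]\approx-\mathbb E[G\nabla f_{D_k}(w^\star)|\mathcal F_k]. \tag{22}$$

We claim that

$$\mathbb E[(G-gI)\nabla f_{D_k}(w^\star)\,|\,\Pi_t]\approx0. \tag{23}$$

Given this claim, the right side of (22) is $\approx-g[D_k]\mathbb E[\phi(w^\star)|\mathcal F_k]$, which is $\approx-\Delta_{k,t}$ by Lemma 1(ii).

To prove (23), round $w^\star$ to a point $\tilde w$ of an $\epsilon$-net of $\mathbb B$. Replacing $\nabla f_{D_k}(w^\star)$ with $e_k=\nabla f_{D_k}(\tilde w)$ costs $O(\epsilon)$. By (19), $I(\bar X;\Pi_t,\tilde w)\le C_\epsilon M$. Property (D) gives a standard array $X'$, independent of $(\Pi_t,\tilde w)$, with $\mathbb E\|\bar X-X'\|^2\le2C_\epsilon$. With $\tilde G=G(\bar X,\tilde w)$ and $G'=G(X',\tilde w)$, write

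$$G-gI=(G-\tilde G)+(\tilde G-G')+(G'-\Gamma(\tilde w))+(\Gamma(\tilde w)-gI).$$

We apply each term to $e_k$.

1. The first term has operator norm $O(\epsilon)$.
2. The second has Frobenius norm at most $C\|\bar X-X'\|$, by the resolvent identity. By (14), its mean-square contribution, averaged over $k$, is $O(C_\epsilon/N)$.
3. The third contributes zero conditional mean, since $e_k$ is a function of $(\Pi_t,\tilde w)$.
4. By (16), the fourth is a bounded rank-one matrix plus $(O(\epsilon)+o(1))I$. By (14), the rank-one part contributes $O(1/N)$.

Letting $\epsilon\to0$ after the large-system limit proves (23). ∎

**Lemma 3.** *For every strategy,*

$$\operatorname{av}_k\operatorname{Var}(Y_{k,t}|\Pi_{t-1})\approx v_t-\|x_{t-1}\|^2,\qquad\operatorname{av}_k\operatorname{Var}(Y_{k,t}|\Pi_t)\approx v_t-\|x_t\|^2. \tag{24}$$

*Proof.* The Gram matrix of the $\Delta_{k,t}$ has bounded operator norm, by the bound on $L$. By conditional independence, $N^{-1}\sum_{k\ne\ell}\langle\Delta_{k,t},\Delta_{\ell,t}\rangle$ has second moment $2N^{-2}\sum_{k\ne\ell}\mathbb E\langle\Delta_{k,t},\Delta_{\ell,t}\rangle^2\le C/N$. Lemma 2 and (20) then give

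$$\|x_t\|^2-\|x_{t-1}\|^2\approx\operatorname{av}_k\|\Delta_{k,t}\|^2\approx\operatorname{av}_k\big(\|Y_{k,t}^+\|^2-\|Y_{k,t}^-\|^2\big).$$

The last step holds because $\operatorname{av}_k\langle Y_{k,t}^-,\Delta_{k,t}\rangle$ averages conditionally independent centered terms.

Now $Y_{k,1}^-=0$, and $Y_{k,t+1}^-\approx Y_{k,t}^+$ by Lemma 1(ii) with $D_k=A_k^t$. Induction gives $\operatorname{av}_k\|Y_{k,t}^-\|^2\approx\|x_{t-1}\|^2$ and $\operatorname{av}_k\|Y_{k,t}^+\|^2\approx\|x_t\|^2$. Subtract these from the conditional expectations of the second relation in (21). ∎

### 6.4. The converse

Set $v_0=0$ and $B_t=\sum_{j=1}^t(1-\theta)^{t-j+1}(v_j-v_{j-1})$.

**Lemma 4.** *For every strategy, and every orthogonal projector $P$ of corank at most $NT$ that is a function of $\Pi_{t-1}$,*

$$\operatorname{av}_k\operatorname{Var}(Y_{k,t}|\Pi_t)\gtrsim B_t,\qquad\operatorname{av}_k\operatorname{Var}(PY_{k,t}|\Pi_{t-1})\gtrsim\frac{B_t}{1-\theta}. \tag{25}$$

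*Proof.* We couple $Y_{k,t}$ to a process with exactly Gaussian increments. Put $Y_{k,0}=Z_{k,0}=0$ and $u_{-1}=u_0$. Given $Z_{k,t}$, let $\tilde Z_{k,t}$ be $Z_{k,t}$ plus independent $\mathcal N(0,\epsilon^2I/M)$ noise. The Gaussian capacity bound gives

$$I(X_k^t;\Pi_{t-1},m_{k,t},\tilde Z_{k,t})\le CM+\tfrac M2\log\big(1+\mathbb E\|Z_{k,t}\|^2/\epsilon^2\big).$$

Use (D) to obtain a copy $X'$ of $X_k^t$ that is independent of these three variables. For $t=0$, take $X'=0$. Count the new coins as private variables of agent $k$. Then $X'$ is independent of $(\Pi_t,\tilde Z_{k,t})$. Define

$$Z_{k,t+1}=\tilde Z_{k,t}+g[X'](u_t-u_{t-1})+g[X_k^{t+1}-X_k^t]u_t. \tag{26}$$

These variables have bounded moments. The process $Y_{k,t}$ obeys (26) with $X_k^t$ in place of $X'$ and without the added noise. By Lemma 1(ii), $[X_k^t-X'](u_t-u_{t-1})\approx0$. Thus $Z_{k,t}-Y_{k,t}$ has limiting mean square $O(\epsilon^2)$.

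For a vector with differential entropy $h$, let $\mathcal E=(M/2\pi e)e^{2h/M}$ be its entropy power. It is at most the variance, and it is superadditive over independent summands [22]. Let $\mathcal E_{k,t}^-$ and $\mathcal E_{k,t}^+$ be the entropy powers of the conditional laws of $Z_{k,t}$ given $\Pi_{t-1}$ and $\Pi_t$, with $\mathcal E_{k,0}^+=0$.

Given $\Pi_t$, the three terms of (26) are independent, and the last two are Gaussian. By (17) and (20),

$$\mathcal E_{k,t+1}^--\mathcal E_{k,t}^+\ge g^2s_t\|u_t-u_{t-1}\|^2+g^2(s_{t+1}-s_t)\|u_t\|^2\approx v_{t+1}-v_t.$$

A message lowers the entropy by at most $rM$ bits on average. By Jensen's inequality, $\mathbb E[\mathcal E_{k,t}^+|\Pi_{t-1}]\ge(1-\theta)\mathcal E_{k,t}^-$. The $\mathcal E_{k,t}^+$ have bounded second moments and are independent given $\Pi_{t-1}$. Hence $\operatorname{av}_k\mathcal E_{k,t}^+\gtrsim(1-\theta)\operatorname{av}_k\mathcal E_{k,t}^-$. Induction gives

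$$\operatorname{av}_k\mathcal E_{k,t}^+\gtrsim B_t,\qquad\operatorname{av}_k\mathcal E_{k,t}^-\gtrsim B_t/(1-\theta).$$

Finally, if $P$ has corank $\beta M$, subadditivity of entropy and the weighted arithmetic–geometric mean inequality give

$$\mathcal E(Z)\le\beta^{-\beta}\big(\operatorname{Var}(PZ)+\beta\operatorname{Var}((I-P)Z)\big).$$

Here $\beta\to0$ as $M\to\infty$. Replacing $Z$ with $Y$ and letting $\epsilon\to0$ proves (25). ∎

Combining (24) and (25), and summing by parts, we obtain

$$\|x_t\|^2\lesssim v_t-B_t=\theta\sum_{j=1}^t(1-\theta)^{t-j}v_j.$$

The sequence $b_t$ satisfies the corresponding equality with $g^2s_j\xi'(b_{j-1})$ in place of $v_j$. Since $\xi'$ is increasing, (21) and induction give $\|x_t\|^2\lesssim b_t$.

An estimate based on $\Pi_T$ therefore has limiting MSD at least $a-b_T$. The data of a single agent $k$ do not change this bound, since $w^\star$ is within $O(N^{-1/2})$ of $w^{-k}$, which is conditionally independent of those data.

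### 6.5. Optimality of strategy (7)

We prove by induction that

$$gq_{k,t}\approx Y_{k,t}^+,\qquad\|x_t\|^2\approx b_t,\qquad-gN^{-1/2}\sum_kq_{k,t}\approx x_t, \tag{27}$$

where $Y_{k,0}^+=0$. The last relation implies $w_t\approx x_t$.

Assume (27) up to time $t-1$. Then $B_t\approx v_t-b_t\approx(1-\theta)(v_t-b_{t-1})$. Comparing the first relation in (24) with the second in (25) gives

$$(I-P_{t-1})(Y_{k,t}-Y_{k,t}^-)\approx0.$$

By (21) and the induction hypothesis, $g(\psi_{k,t}-q_{k,t-1})\approx Y_{k,t}-Y_{k,t}^-$. The projection in (7) is thus asymptotically harmless, and (6) yields

$$\operatorname{av}_k\mathbb E\|Y_{k,t}-gq_{k,t}\|^2\le(1-\theta)\,\mathbb E[v_t-b_{t-1}]+o(1)=\mathbb EB_t+o(1).$$

The left side equals $\mathbb E\operatorname{av}_k\operatorname{Var}(Y_{k,t}|\Pi_t)+\operatorname{av}_k\mathbb E\|Y_{k,t}^+-gq_{k,t}\|^2$. By (25), the second term must vanish and the averaged variance must be $\approx B_t$. With (24), this proves the first two relations in (27). It also gives $gm_{k,t}\approx\Delta_{k,t}$.

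The joint law of the recorded vectors is invariant under a common orthogonal transformation. Hence $\mathbb E[m_{k,t}|\Pi_{t-1}]$ lies in the span of the earlier vectors. By construction it is orthogonal to that span, so it is zero.

The differences $gm_{k,t}-\Delta_{k,t}$ are therefore conditionally centered and independent, and $N^{-1/2}\sum_k(gm_{k,t}-\Delta_{k,t})\approx0$. Lemma 2 gives the third relation in (27). Thus the MSD of (7) tends to $a-b_T$.

### 6.6. Identification of the constants

Take $s_1=\dots=s_T=\tau$, and let $w^c$ be the conditional mean of $w^\star$ given all data. We first show that a finite number of rounds approximates $w^c$ arbitrarily well, independently of $M$ and $N$.

Each agent draws $n$ independent samples of $X_k$ given $X_k^1$. For each of the $n$ resulting global risks, the network runs projected gradient descent. Local gradients are rounded independently and without bias to the grid $\epsilon M^{-1/2}\mathbb Z^M$. They have bounded norm, so each takes $C_\epsilon M$ bits, which can be spread over a fixed number of rounds. Their normalized sum has mean-square rounding error at most $\epsilon^2$.

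For a small step-size, the descent map is a contraction. Finitely many steps therefore give all $n$ minimizers within $O(\epsilon)$ in root mean square. The average of these minimizers is within $R/\sqrt n$ of $w^c$ in the same sense.

Secs. 6.4 and 6.5 now imply $\mathbb E\|w^c\|^2\to\sup_Tb_T$, which is the smallest nonnegative root of $y=g^2\tau\xi'(y)$. Equivalently, for jointly Gaussian standard arrays with entrywise correlation $\tau$,

$$\mathbb E\langle\Psi(X),\Psi(X')\rangle\to a(\tau). \tag{28}$$

For $\tau=1$, this shows that the subsequential limit $a$ is a fixed point of $\Phi_z(y)=\gamma(y)^2\xi'(y)$. This function is strictly decreasing in $z$. It is also convex in $y$, being a power series with nonnegative coefficients.

Let $a_0\le a$ be its smallest fixed point, and take $z'>z$. Increasing $z$ to $z'$ cannot increase the norm of the minimizer, and moves it by at most $R(z'-z)/\nu$. Thus Assumption 2 persists, and a further subsequence gives a fixed point of $\Phi_{z'}$ in $[a-C(z'-z),a]$. By convexity, $\Phi_{z'}(y)<y$ on $[a_0,a]$, so this fixed point is below $a_0$. Letting $z'\downarrow z$ gives $a=a_0$.

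All subsequences thus yield the constants of Sec. 2, and Proposition 1 is proved. ∎

### 6.7. Proof of Theorem 1

The forecasts $\rho^{i-t}\widehat X_{k,t}$, $1\le t\le i$, have independent Gaussian increments, with $s_t=s\rho^{2(i-t)}$. Given the past, each new observation is equivalent to the corresponding increment. The data up to time 1 split into $\widehat X_{k,1}$ and a residual that is independent of all increments and of the target. This residual acts as private randomness. Proposition 1 therefore gives (9), and (28) identifies the centralized error.

The map $F_\tau$ is increasing, fixes $a(\tau)$, and has slope at most $\lambda$ on $[0,a]$. Hence $K_i(\tau)$ increases to a limit $K(\tau)\le a(\tau)\le\tau a$, and $K(s)-K_i(s)\le\lambda^iK(\rho^{2i}s)\le a(\lambda\rho^2)^i$.

The upper bound in (10) follows from (9). For the lower bound, fix $T$ and any $i$. In each $X_{k,i}$, replace the component $\rho^T\widehat X_{k,i-T}$ with an independent unobserved copy. By strong convexity, the target moves by at most $C\rho^T+o(1)$ in root mean square, with $C$ independent of $T$ and $i$.

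The new target and the later innovations are independent of all data up to time $i-T$, so those data can be fixed. What remains is a $T$-round problem with $s_t=s(\rho^{2(T-t)}-\rho^{2T})$, padded with silent rounds if $i<T$. By monotonicity, its value $b_T$ is at most $K(s)$. Apply Proposition 1 and let $T\to\infty$. ∎

### 6.8. Proof of Theorem 2

*Lower bound.* Let $\tau_j=s\rho^{2j}$, $\ell_j=a(\tau_j)-K(\tau_j)$ and $\delta_j=a(\tau_j)-a(\tau_{j+1})\le\delta$. The mean value theorem and (8) give

$$\ell_j=\lambda_j(\delta_j+\ell_{j+1}),\qquad\lambda_j=F_{\tau_j}'(y_j)\le\lambda,$$

for some $y_j\in[K(\tau_{j+1}),a(\tau_j)]$. In particular, $\ell_j\le\delta\lambda/(1-\lambda)\to0$.

Fix $A>0$. Uniformly for $j\le A/\theta$, we have $\tau_j\to1$ and $y_j\to a$. Hence $\delta_j\sim\delta$ and $\lambda_j=\lambda-o(\theta)$. Since $\lambda\ge\chi>0$, unrolling the recursion gives

$$\ell_0\ge(1-o(1))\,\frac{\delta\lambda}{1-\lambda}\,\big(1-e^{-A(1-\chi)}\big).$$

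Let $A\to\infty$, note that $\lambda/(1-\lambda)=(\chi+\Omega)/(1-\chi)$, and use (10).

*Upper bound.* Reset the message record every $T$ iterations. At each iteration $i$, take the current $w_i^\star$ as the target. Each agent sends $Q(Y-Y^-)$, with $Y$ and $Y^-$ defined for that target, and outputs $\mathbb E[w_i^\star|\Pi_i]$.

Lemma 3 holds whatever the earlier messages were. Together with (6) and (21), it gives

$$\mathbb E\|x^+\|^2\ge\mathbb EF_s(\|x^-\|^2)-o(1), \tag{29}$$

where $x^-$ and $x^+$ are the posterior means of the current target before and after the round.

Let $L_i$ be the upper large-system limit of the excess MSD over $a-a(s)$. Let $w^c$ and $w^p$ be the conditional means of $w_i^\star$ and $w_{i+1}^\star$ given all data up to time $i$. By (28), $\mathbb E\|w^p\|^2\to a(s\rho^2)\ge a(s)-\delta$, and

$$\mathbb E\|w^p-w^c\|^2\to a(s)-2a(s\rho)+a(s\rho^2)\le C^2(1-\rho)^2,$$

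where $C$ depends only on $\xi$ and $z$. At iteration $i+1$ we have $x^-=\mathbb E[w^p|\Pi_i]$. Therefore, in the limit,

$$a(s)-\mathbb E\|x^-\|^2\le\delta+\big(\sqrt{L_i}+C(1-\rho)\big)^2.$$

Bound the convex function $F_s$ in (29) from below by its tangent at $a(s)$. For any $\vartheta>0$, this gives

$$L_{i+1}\le\lambda\big[\delta+(1+\vartheta)L_i+(1+\vartheta^{-1})C^2(1-\rho)^2\big].$$

Choose $\vartheta=\sqrt{\theta(1-\rho)}$. Then $\vartheta=o(1-\lambda)$, and the last term in the bracket is $o(\delta)$. The recursion is a contraction with fixed point $(1+o(1))\,\delta\lambda/(1-\lambda)$. Averaging over a block and letting $T\to\infty$ proves (11). ∎
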